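# Counting Markov Equivalence Classes with the same Skeleton under Hidden Confounding: A Tight Double-Exponential Bound

Claude

*Autonomous unpublished manuscript*

When some common causes are unobserved, conditional independence relations determine a causal model only up to a Markov equivalence class (MEC) of *maximal ancestral graphs*. All members of a class share one undirected graph, its skeleton. For models with no hidden variables, Sharma showed that the MECs with a given $n$-vertex skeleton of treewidth $k$ and maximum degree $\delta$ can be counted in time $2^{O(k^4\delta^4)}n^{O(1)}$.

We determine how this problem depends on treewidth when hidden confounders, but no selection variables, are allowed. The classes can be counted, and sampled uniformly, with $2^{2^{O(k)}}n$ arithmetic operations, whatever the degree. The second exponential is necessary. Under the Exponential Time Hypothesis, time $2^{2^{o(k)}}n^{O(1)}$ does not suffice for exact counting, even on skeletons of bounded degree. When the degree is unrestricted, it does not suffice for approximation within a factor $2^{n^{1-\varepsilon}}$ either.

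The algorithm rests on an extension to hidden confounders of the Andersson–Madigan–Perlman characterization of essential graphs. The lower bound comes from maximality, which can enforce exponentially many constraints across a single separator.

## 1 Introduction

Constraint-based causal discovery has two stages. The first finds the skeleton, in which two variables are adjacent if no set of other observed variables makes them conditionally independent. The second selects one of the MECs with that skeleton. The number of these classes measures how much the first stage leaves undecided, and it is the normalizing constant of a uniform prior for the second.

Radhakrishnan, Solus and Uhler (2017, 2018) and Sharma (2024) studied this number for directed acyclic graphs (DAGs). That setting assumes that every common cause has been measured. Without the assumption, the independence relations among the observed variables are described by a maximal ancestral graph (MAG), which has bidirected edges as well as arrows (Richardson and Spirtes, 2002). Algorithms such as FCI return an equivalence class of MAGs (Zhang, 2008). A path on four vertices already gains a class, $a\to b\leftrightarrow c\leftarrow d$, that contains no DAG.

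Throughout, $\mathrm{MEC}(G)$ is the set of Markov equivalence classes of MAGs with skeleton $G$. Any number of hidden variables is allowed. Selection variables are not, so our MAGs have no undirected edges.

**Our Contributions.** The first result is an algorithm whose only parameter is treewidth.

**Theorem 1.1.** *For a graph $G$ with $n$ vertices and treewidth $k$, the number $|\mathrm{MEC}(G)|$ can be computed with $2^{2^{O(k)}}n$ operations on integers of $O(kn)$ bits. A uniformly random class can be drawn within the same bound, given a source of uniformly random integers.*

The second result matches this bound. Let (H) be the hypothesis that 3-SAT cannot be decided in time $2^{s^{o(1)}}$, where $s$ is the number of variables plus clauses. The Exponential Time Hypothesis (ETH) excludes even time $2^{o(s)}$ (Impagliazzo, Paturi and Zane, 2001), so it implies (H).

**Theorem 1.2.** *Assume (H). No deterministic algorithm with running time $2^{2^{o(k)}}n^{O(1)}$ can*

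*(a) compute $|\mathrm{MEC}(G)|$ for all graphs of maximum degree at most $33$, or*

*(b) approximate $|\mathrm{MEC}(G)|$ within a factor $2^{n^{1-\varepsilon}}$ for all graphs, where $\varepsilon>0$ is fixed.*

*Without any hypothesis, both tasks are NP-hard on graphs of treewidth $O(\log n)$.*

Thus, under (H), a running time of the form $2^{\mathrm{poly}(k,\delta)}n^{O(1)}$, which Sharma achieves for DAGs, is impossible with hidden confounders. The two theorems also locate the treewidth at which polynomial time ends.

**Corollary 1.3.** *There are constants $0<c<C$ with the following properties. The number $|\mathrm{MEC}(G)|$ is computable in polynomial time when $k\le c\log\log n$. Under ETH, it is not computable in polynomial time on graphs with $k\le C\log\log n$ and maximum degree at most $33$.*

**Related Work.** The closest work is the algorithm of Sharma (2024) for DAGs, with faster versions for trees and chordal skeletons (Sharma, 2023). We take from it the plan of gluing essential graphs along a tree decomposition, and the name *shadow* for the data kept at a separator. We know of no earlier algorithm or lower bound for counting classes of MAGs with a given skeleton.

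The members of a single class have received more attention. They can be counted in polynomial time for DAGs (Wienöbst, Bannach and Liśkiewicz, 2021), and Wang, Du and Zhou (2024) list them for MAGs. Schmid and Sly (2022) and Jahn, Eberhardt and Schulman (2025) study class sizes in random models. A recent preprint (arXiv:2612.24476) proves NP-hardness of a different problem, structure identification from background knowledge with latent variables.

Our structural results build on Zhang and Spirtes (2005) and Zhang (2008). The graph of invariant arrowheads, which we use to represent a class, was constructed from a given member by Ali, Richardson, Spirtes and Zhang (2005). For counting we need a description of these graphs that does not refer to a member. Theorem 3.2 provides it. Given that theorem, fixed-parameter tractability as such also follows from Arnborg, Lagergren and Seese (1991). The point of Theorem 1.1 is its dependence on $k$.

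Double-exponential lower bounds in treewidth were first proved for problems with alternating quantifiers; see Marx and Mitsou (2016). Foucaud et al. (2024) gave the first examples inside NP. As they do, we name the variables of a formula by half-size subsets of a small separator.

**Technical Overview:** Take a path $u\leftrightarrow q_1\leftrightarrow\dots\leftrightarrow q_r\leftrightarrow v$. Add a vertex $x$ with $x\leftrightarrow u$, whose parents are $v$ and a set $S$ of the $q_i$. Add a vertex $y$ with $y\leftrightarrow v$, whose parents are $u$ and a set $T$ of the $q_i$. The result fails to be maximal exactly when $S\cup T$ contains every $q_i$. With many copies of $x$ and $y$, a separator of $r+2$ vertices must therefore carry a whole family of subsets. This lets us encode a formula of size $s$ in treewidth $O(\log s)$. Since the input is only a skeleton, we must also impose the intended edge types. We do so by interpolation for exact counting, and by gadgets that make those types dominate the count for approximation.

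For the algorithm, we represent each class by one mixed graph. Every way in which a mixed graph can fail to represent a class has a witness made of a few vertex sets, at most one of which must be connected. A shadow records all partial witnesses. A direct count gives $2^{2^{O(k\log k)}}$ shadows, and the rank argument of Bodlaender, Cygan, Kratsch and Nederlof (2015) shows that only $2^{2^{O(k)}}$ need to be distinguished.

**Paper Structure:** Section 2 contains the known results and the new tools. Section 3 characterizes the graphs that represent classes. Section 4 gives the algorithm. Section 5 proves the upper and lower bounds on running time, and Section 6 lists open problems.

## 2 Preliminary

### 2.1 Known definitions and related results

**Graph terminology.** In a *mixed graph*, two vertices are joined by at most one edge. It is an arrow $u\to v$, a bidirected edge $u\leftrightarrow v$, or an undirected edge $u-v$. In these three cases $u$ belongs to $\mathrm{pa}(v)$, $\mathrm{sp}(v)$ and $\mathrm{ne}(v)$, the sets of *parents*, *spouses* and undirected neighbours of $v$. The notation extends to sets by taking unions. The *mark* at an end of an edge is an arrowhead or a tail.

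The set $\mathrm{an}(X)$ of *ancestors* of $X$ consists of $X$ and all vertices with a directed path of arrows into $X$. An inner vertex of a path is a *collider* if both of its path edges have arrowheads at it. An *unshielded collider*, or *v-structure*, is a three-vertex path with non-adjacent ends whose middle vertex is a collider.

The *undirected components* of a mixed graph are the connected components formed by its undirected edges. An *orientation* directs these edges so that each such component becomes a DAG without v-structures. A chordal graph has an orientation with any prescribed vertex as a source. It also has one with any prescribed vertex as a sink, provided that the neighbours of that vertex form a clique.

**Definition 2.1 (MAG).** An *inducing path* is a path of bidirected edges that joins two distinct non-adjacent vertices $x,y$ and lies inside $\mathrm{an}(\{x,y\})$. A mixed graph without undirected edges is *ancestral* if it has no directed cycle and no vertex is a spouse of one of its ancestors. A *MAG* is an ancestral graph with no inducing path. We write $\mathrm{MAG}(G)$ for the set of MAGs with skeleton $G$.

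This agrees with the usual definition, by Theorem 4.2 and Lemma 4.5 of Richardson and Spirtes (2002). Induced subgraphs of MAGs are MAGs.

**Observation 2.2.** *On an inducing path from $x$ to $y$ in an ancestral graph, the neighbour of $x$ is an ancestor of $y$ and not of $x$. Hence both ends have a spouse and a parent. Attaching pendant trees to a MAG, with arbitrary arrows and bidirected edges, gives a MAG.*

*Proof.* The first claim holds because a spouse of $x$ is not an ancestor of $x$. Pendant trees preserve the ancestral property and the ancestor relation among old vertices. It remains to see that an inducing path contains no bridge of the skeleton. No directed path crosses a bidirected bridge. By the first claim, such a bridge would have to be both the first and the last edge of the inducing path, which has at least two edges. ∎

A path $(x,q_1,\dots,q_p,a,b)$ with $p\ge1$ is *discriminating* if $x$ and $b$ are non-adjacent and every $q_i$ is a collider on it and a parent of $b$. Two MAGs are *Markov equivalent* if they encode the same conditional independence relations.

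**Theorem 2.3 (Spirtes and Richardson, 1997).** *Two MAGs are Markov equivalent if and only if they have the same skeleton and the same unshielded colliders, and they agree on whether $a$ is a collider on every path $(x,\dots,a,b)$ that is discriminating in both.*

A mark or edge of a MAG is *invariant* if it occurs in all equivalent MAGs. We call a MAG *loyal* if all its bidirected edges are invariant. The loyal members of a class therefore have the same bidirected edges.

**Theorem 2.4.** *Let $M$ be a MAG.*

*(a) Replacing an arrow $a\to b$ by $a\leftrightarrow b$ gives an equivalent MAG if and only if:*

- *(t1) there is no other directed path from $a$ to $b$;*
- *(t2) $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ and $\mathrm{sp}(a)\subseteq\mathrm{pa}(b)\cup\mathrm{sp}(b)$;*
- *(t3) there is no discriminating path $(x,\dots,a,b)$.*

*(b) If $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$, then reversing $a\to b$ gives an equivalent MAG.*

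*(c) Some loyal MAG equivalent to $M$ contains all arrows of $M$.*

*(d) Suppose that an edge $ca$ has an invariant arrowhead at $a$, and the mark at $a$ on an edge $ab$ is not invariant. Then $cb$ is an edge with an invariant arrowhead at $b$.*

Parts (a)–(c) are from Zhang and Spirtes (2005); see also Tian (2005). Part (d) is Lemma A.1 of Zhang (2008), combined with the completeness theorem of that paper.

For DAGs, the *essential graph* of a class keeps the arrows common to all its DAGs and leaves the other edges undirected. An arrow $a\to b$ is *strongly protected* if one of the following occurs:

1. $w\to a$ for some $w$ not adjacent to $b$;
2. $w\to b$ for some $w\ne a$ not adjacent to $a$;
3. $a\to w\to b$ for some $w$;
4. $\mathrm{ne}(a)\cap\mathrm{pa}(b)$ contains two non-adjacent vertices.

**Theorem 2.5.** *(a) (Chickering, 1995.) Equivalent DAGs are connected, within their class, by reversals of arrows $a\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$.*

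*(b) (Andersson, Madigan and Perlman, 1997.) A graph with arrows and undirected edges is an essential graph if and only if it is a chain graph with chordal undirected components, it has no induced subgraph $a\to b-c$, and every arrow is strongly protected. The DAGs in its class are its orientations.*

Here a *chain graph* is one with no cycle that contains an arrow and traverses all its arrows forwards.

**Tree decompositions.** We use rooted *nice* tree decompositions (Cygan et al., 2015). The bags at the root and the leaves are empty. Each non-leaf node introduces one vertex, forgets one vertex, or joins two children with the same bag. For a node $t$, let $B_t$ be its bag, $V_t$ the union of the bags in its subtree, and $F_t=V_t\setminus B_t$. No edge joins $F_t$ to a vertex outside $V_t$.

### 2.2 New terminologies and related results

#### 2.2.1 Loose edges

**Definition 2.6 (Loose edge).** Let $a\leftrightarrow b$ be an edge of a mixed graph, and put $Q=\mathrm{pa}(b)\cup\mathrm{ne}(b)$. The edge is *loose at $a$* if $\mathrm{ne}(b)$ is a clique and some set $Z$ satisfies
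$$a\in Z\subseteq Q\cup\{a\},\qquad \mathrm{pa}(Z)\subseteq Q,\qquad \mathrm{sp}(Z)\subseteq Z\cup\mathrm{sp}(b)\cup\{b\}.\tag{1}$$
It is *loose* if it is loose at one of its ends. In a MAG, $Q=\mathrm{pa}(b)$.

**Lemma 2.7.** *A MAG $M$ is loyal if and only if it has no loose edge.*

*Proof.* Suppose that $a\leftrightarrow b$ and $Z$ satisfy (1). Let $M'$ be obtained by replacing this edge with $a\to b$. We show that $M'$ is a MAG equivalent to $M$, so that $M$ is not loyal.

The graph $M'$ is acyclic because $b\notin\mathrm{an}_M(a)$. Since $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$, the only new ancestor relations go from $a$ to descendants of $b$. By (1), a spouse of $a$ other than $b$ is a parent or spouse of $b$, so it is not such a descendant. Thus $M'$ is ancestral.

Suppose that $M'$ has an inducing path $\pi$ from $x$ to $y$, and put $A=\mathrm{an}_M(\{x,y\})$. Since $\pi$ is not inducing in $M$, we have $b\in A$, and $a$ is the unique vertex of $\pi$ outside $A$. If $x\in Z$, then $x\to b$, so both $b$ and $x$ are ancestors of $y$. This contradicts Observation 2.2 for the neighbour of $y$. Hence $x\notin Z$, and likewise $y\notin Z$.

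Take the maximal subpath of $\pi$ that contains $a$ and lies in $Z$. By (1), its two neighbours on $\pi$ lie in $\mathrm{sp}(b)\cup\{b\}$. Replacing the subpath by $b$ shows that $x$ and $y$ are connected by bidirected edges inside $A$, which is impossible in $M$. So $M'$ is a MAG.

In $M'$, condition (t1) holds because $a\notin\mathrm{an}_M(b)$, and (t2) follows from (1). On a discriminating path $(x,q_1,\dots,q_p,a,b)$ we would have $q_p\leftrightarrow a$, by (t1). Then (1) puts $q_p,\dots,q_1$ in $Z$ one after another, and makes $x$ adjacent to $b$. So (t3) holds, and Theorem 2.4(a) gives the equivalence.

Conversely, suppose that $M$ is not loyal. We select an edge as Zhang and Spirtes do. By Theorem 2.4(c), some equivalent MAG $H\ne M$ contains all arrows of $M$. Choose $H$ to differ from $M$ in as few edges as possible. The differing edges are arrows in $H$ and bidirected in $M$. In a topological order of $H$, let $b$ be the earliest head of a differing arrow, and let $a$ be the latest tail of a differing arrow into $b$. We check (t1)–(t3) for $a\to b$ in $H$.

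- Another directed path from $a$ to $b$ would contain a differing arrow, since $M$ is ancestral. This contradicts the choice of $b$ or of $a$.
- Let $c\in\mathrm{pa}_H(a)\cup\mathrm{sp}_H(a)$. Then $a$ is a collider on $(c,a,b)$ in $M$ but not in $H$, so $c$ is adjacent to $b$. Since $H$ is ancestral, (t2) follows.
- Let $(x,q_1,\dots,q_p,a,b)$ be discriminating in $H$, and put $q_{p+1}=a$. By (t1), $q_p\leftrightarrow a$. Take the least $i$ with $q_i\leftrightarrow b$ in $M$. On $(x,q_1,\dots,q_i,b)$, the vertex $q_i$ is a collider in $M$ but not in $H$. This path is unshielded if $i=1$, and discriminating in both graphs otherwise. Either case contradicts Theorem 2.3.

Making $a\to b$ bidirected therefore gives an equivalent MAG, which is $M$ by the choice of $H$.

In $M$, let $Z$ be the set reachable from $a$ by bidirected paths inside $\mathrm{pa}(b)\cup\{a\}$. By (t2), the parents and spouses of $a$ obey (1). Let $c$ be a parent or spouse of some $z\in Z\setminus\{a\}$. By (t3), $c$ is adjacent to $b$. If $c\to z$, then $c\to b$, since $z\to b$. If $c\leftrightarrow z$, then $c$ is not a child of $b$. So it is either a spouse of $b$, or a parent of $b$ and hence in $Z$. Thus (1) holds. ∎

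#### 2.2.2 Gluing along an edge

**Definition 2.8 (Leaning).** An edge $u\leftrightarrow v$ *leans towards $u$* if some descendant $x\neq u$ of $u$ is a spouse of $v$. A MAG is *tame* if no edge leans towards both of its ends.

**Lemma 2.9.** *Let $M_1,M_2$ be MAGs with exactly two common vertices $u,v$, joined by the same edge in both. Then $M=M_1\cup M_2$ is a MAG, except precisely when this edge is bidirected and leans towards one end in $M_1$ and towards the other end in $M_2$.*

*In $M$, the leanings of $uv$ are those it has in $M_1$ or $M_2$, and every other edge keeps its leanings.*

*Proof.* A directed path between $u$ and $v$ in either graph forces $uv$ to be an arrow in the same direction. So gluing does not change the ancestor relation within $M_1$ or $M_2$, and $M$ is ancestral. Opposite leanings give an inducing path $x\leftrightarrow u\leftrightarrow v\leftrightarrow y$. Conversely, let $\pi$ be an inducing path of $M$ from $x$ to $y$.

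*Case 1: both ends lie in one graph, say $M_1$.* Then $\pi$ contains a subpath between $u$ and $v$ whose interior is non-empty and outside $M_1$. Its inner vertices lie in $\mathrm{an}(\{u,v\})$. If $u\to v$, they are all ancestors of $v$, although one is a spouse of $v$. The case $v\to u$ is symmetric. If $u\leftrightarrow v$, replacing the subpath by this edge gives an inducing path in $M_1$. So this case does not occur.

*Case 2: $x$ lies only in $M_1$ and $y$ only in $M_2$.* By Observation 2.2, one common vertex, say $u$, is an ancestor of $y$ and not of $x$. By symmetry, the other is an ancestor of $x$ and not of $y$. Hence $u\leftrightarrow v$.

Follow $\pi$ from $x$ until it meets $\{u,v\}$, and append $v\leftrightarrow u$ if it meets $v$ first. This is a bidirected path in $M_1$ inside $\mathrm{an}(\{x,u\})$, so $x$ and $u$ are adjacent. The edge is not $u\to x$. Nor is it $x\to u$, since $v\in\mathrm{an}(x)$. Thus $x\leftrightarrow u$, and $uv$ leans towards $v$ in $M_1$. Symmetrically, it leans towards $u$ in $M_2$.

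The claim about the leanings of $uv$ follows because ancestor relations within $M_1$ and $M_2$ are unchanged. Suppose that another edge $p\leftrightarrow q$ of $M_1$ leans towards $p$ because of a vertex $x$ outside $M_1$. Then $q$ is a common vertex, say $q=v$, and the directed path from $p$ to $x$ passes through $u$. The arrow $u\to v$ would contradict $p\leftrightarrow v$, and $v\to u$ would contradict $v\leftrightarrow x$. So $u\leftrightarrow v$, and $u$ already gives this leaning in $M_1$. ∎

#### 2.2.3 Tests and shadows

A *marking* of $G$ is a mixed graph $J$ with skeleton $G$. For distinct vertices, $J(v,u)\in\{\to,\leftarrow,\leftrightarrow,-,\text{none}\}$ denotes the type of the pair. Given a vertex colouring $\chi$, the *view* of $v$ is
$$\bigl(\chi(v),\ \{(\chi(u),J(v,u)):u\ne v\}\bigr).$$

**Definition 2.10 (Test).** A *test* consists of a fixed finite set of colours, a list of allowed views, a subset of special colours, and a type $\tau\in\{-,\leftrightarrow\}$. For a colouring of $J$, let $K$ be the graph formed by the specially coloured vertices and the edges of type $\tau$ between them. The colouring is a *witness* if every view is allowed and $K$ has at most one component.

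A colouring encodes a constant number of vertex sets. Views can require a set to be non-empty, or to be a singleton and so to name a vertex. They can also express conditions such as "$X=\mathrm{pa}(b)$", "$\mathrm{sp}(Z)\subseteq X$", "$X$ is a clique" and "every vertex of $X$ has a child in $X$".

Fix finitely many tests. A marking of $G$ *passes* if none of them has a witness. A *marking at $t$* is a marking of $G[V_t]$. Two markings at $t$ are *interchangeable* if they agree on $G[B_t]$ and pass for exactly the same markings of the remaining edges of $G$.

**Definition 2.11 (Shadow).** Let $J$ be a marking at $t$. For a test and a colouring of $V_t$, the *trace* is the following pair $(\sigma,p)$.

- The part $\sigma$ records the view of each vertex of $B_t$, the set of views occurring in $F_t$, and the number of components of $K$ that miss $B_t$, capped at $2$.
- The part $p$ is the partition of $V(K)\cap B_t$ given by the components of $K$.

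The *shadow* of $J$ consists of $J[B_t]$ and, for each test and each $\sigma$, the family $\mathcal A_\sigma$ of all $p$ such that $(\sigma,p)$ is the trace of some colouring.

Let $p\vee q$ be the finest common coarsening of two partitions. For a family $\mathcal A$ of partitions of a set $X$, put
$$\mathcal A^*=\{q:\ p\vee q\text{ has at most one block for some }p\in\mathcal A\}.$$
The *reduced shadow* is obtained by replacing every $\mathcal A_\sigma$ with $\mathcal A_\sigma^*$.

**Lemma 2.12.** *Markings $J,J'$ at $t$ with the same reduced shadow are interchangeable.*

*Proof.* Extend both by the same marking of the remaining edges. Suppose that the extension of $J$ has a witness $\chi$, whose restriction to $V_t$ has trace $(\sigma,p)$. Let $q$ be the partition of $V(K)\cap B_t$ given by the components of $K-F_t$. Then $p\vee q$ has at most one block. Hence $J'$ has a colouring with a trace $(\sigma,p')$ such that $p'\vee q$ has at most one block. Extend this colouring by $\chi$ outside $V_t$.

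All pairs between $F_t$ and the outside of $V_t$ have type "none". So the set of views in the whole graph is determined by $\sigma$ and the coloured marking of $G-F_t$, and it has not changed. The components of $K$ are those inside $F_t$, those outside $V_t$, and one for each block of $p\vee q$. Their number has not changed either. Thus the extension of $J'$ has a witness. The converse is symmetric. ∎

**Lemma 2.13.** *If $|B_t|=O(k)$, there are at most $2^{2^{O(k)}}$ reduced shadows at $t$.*

*Proof.* We use the rank argument of Bodlaender et al. (2015). Let $X\ne\emptyset$ and fix $x_0\in X$. For a partition $p$ of $X$, let $f_p$ be the indicator vector, over $\mathbb F_2$, of the unions of blocks of $p$ that contain $x_0$. If $p\vee q$ has $j$ blocks, then $\langle f_p,f_q\rangle=2^{j-1}\bmod 2$. So $\mathcal A^*$ depends only on the span of $\{f_p:p\in\mathcal A\}$. The ambient space has dimension $2^{|X|-1}$, so it has at most $2^{4^{|X|}}$ subspaces. For $X=\emptyset$ there are just two families.

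There are $2^{O(k)}$ values of $\sigma$, each of which determines its set $X$, and $2^{O(k^2)}$ markings of the bag. Multiplying gives the bound. ∎

## 3 Counting MECs of a Graph

**Problem 1 (Counting MECs under hidden confounding).**
**Input:** An undirected graph $G$.
**Output:** $|\mathrm{MEC}(G)|$.

We reduce the problem to counting markings. For a marking $J$, let $J^\circ$ be $J$ with its bidirected edges deleted.

### 3.1 Necessary and sufficient conditions

**Definition 3.1 (Valid marking).** A marking $J$ is *valid* if it satisfies the following conditions.

- **(V1)** There is no directed cycle of arrows, and the undirected edges form a chordal graph. If $a-b$, then $\mathrm{pa}(a)=\mathrm{pa}(b)$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$.
- **(V2)** Every arrow $a\to b$ with $\mathrm{sp}(a)=\mathrm{sp}(b)$ is strongly protected in $J^\circ$.
- **(V3)** No vertex is a spouse of one of its ancestors, and there is no inducing path.
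- **(V4)** There is no loose edge.

**Theorem 3.2.** *Assign to each class in $\mathrm{MEC}(G)$ the marking whose arrowheads are the invariant arrowheads of the class. This is a bijection onto the valid markings of $G$. The orientations of the marking are the loyal members of the class.*

For markings without bidirected edges, the conditions are equivalent to those of Theorem 2.5(b). The proof follows three lemmas.

### 3.2 Reduction to DAGs

Let $J^+$ be obtained from $J^\circ$ as follows. For every set $S$ that occurs as $\mathrm{sp}(v)$, add two new non-adjacent vertices. Make both of them parents of all $v$ with $\mathrm{sp}(v)=S$. Every new arrow then lies in a v-structure. Similar auxiliary parents are used for interventions (Yang, Katcoff and Uhler, 2018).

**Lemma 3.3.** *Let $H$ be a loyal MAG. Let $H'$ have the same skeleton and bidirected edges as $H$, and no undirected edges. Then $H'$ is a MAG equivalent to $H$ if and only if $H'^+$ is a DAG equivalent to $H^+$.*

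*Proof.* Suppose that the DAGs are equivalent. The reversals in Theorem 2.5(a) never involve a new arrow. The ends of each reversed arrow have the same new parents, and hence the same spouses. So Theorem 2.4(b) applies at every step.

Now suppose that the MAGs are equivalent. We claim that if $a\to b$ in $H$ and $b\to a$ in $H'$, then $\mathrm{sp}(a)=\mathrm{sp}(b)$. Let $c\in\mathrm{sp}(a)$. The edge $c\leftrightarrow a$ is invariant, so by Theorem 2.4(d) the edge $cb$ exists and has an invariant arrowhead at $b$. In $H'$ we cannot have $c\to b\to a$, so $c\leftrightarrow b$. The other inclusion is symmetric.

Let $a\to b\leftarrow c$ be a v-structure of $H^+$, and suppose that $a\to b$ is reversed in $H'^+$. By the claim, $c$ is neither a new vertex nor a spouse of $a$. So the triple is an unshielded collider of $H$ and not of $H'$, a contradiction. By symmetry, the two DAGs have the same v-structures, and so they are equivalent. ∎

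**Lemma 3.4.** *A marking $J$ satisfies (V1) and (V2) if and only if $J^+$ is an essential graph.*

*Proof.* In a chain graph with no induced $a\to b-c$, the ends of an undirected edge have the same parents. Conversely, suppose that they always have the same parents. Then there is no such induced subgraph. Also, repeatedly replacing $a\to b-c$ by $a\to c$ turns any cycle forbidden in a chain graph into a cycle of arrows. Having the same parents in $J^+$ means having the same parents and spouses in $J$. Thus (V1) is equivalent to the conditions of Theorem 2.5(b) other than strong protection.

New arrows are always strongly protected. An old arrow $a\to b$ with $\mathrm{sp}(a)\ne\mathrm{sp}(b)$ is protected by a new parent of $a$. If $\mathrm{sp}(a)=\mathrm{sp}(b)$, each new vertex is a parent of both ends or adjacent to neither, so it cannot protect the arrow. What remains is (V2). ∎

**Lemma 3.5.** *Let $J$ satisfy (V1).*

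*(a) Any given orientation of $J$ is a MAG if and only if $J$ satisfies (V3).*

*(b) Some orientation of $J$ has a loose edge if and only if $J$ has one.*

*Proof.* (a) An orientation $H$ is acyclic, because $J^\circ$ is a chain graph. A violation of (V3) in $J$ persists in $H$.

For the converse, we claim that each $v\in\mathrm{an}_H(X)$ has a vertex $v'\in\mathrm{an}_J(X)$ in its undirected component. Use induction along a directed path $v\to w\to\cdots$ into $X$. If $v-w$ in $J$, take $v'=w'$. If $v\to w$ in $J$, then $v\to w'$ by (V1), and we take $v'=v$.

The vertices $v$ and $v'$ have the same spouses. So a spouse of an ancestor in $H$ gives one in $J$. Likewise, replace each inner vertex $v$ of an inducing path of $H$ by $v'$. This gives a bidirected walk that contains an inducing path of $J$.

(b) Let $a\leftrightarrow b$ and $Z$ satisfy (1) in an orientation $H$. Every $c\in\mathrm{ne}_J(b)$ is a spouse of $a$ and not of $b$, so $c\in Z\setminus\{a\}\subseteq\mathrm{pa}_H(b)$. Hence $\mathrm{ne}_J(b)$ is a clique and $\mathrm{pa}_H(b)=\mathrm{pa}_J(b)\cup\mathrm{ne}_J(b)$. The same $Z$ shows that the edge is loose in $J$.

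Conversely, let $a\leftrightarrow b$ be loose at $a$ in $J$. We may replace $Z$ by the set reachable from $a$ along bidirected edges within $Z$. By (V1), $a$ and $b$ lie in different undirected components. Choose an orientation $H$ in which $a$ is a source of its component and $b$ is a sink of its component. Then $\mathrm{pa}_H(b)=Q$ and $\mathrm{pa}_H(a)=\mathrm{pa}_J(a)$.

It remains to show that $c\in Q$ whenever an edge $c-z$ with $z\in Z\setminus\{a\}$ is directed as $c\to z$. Here $c\ne b$. Since $z$ has a spouse in $Z$ and is not a spouse of $b$, the same is true of $c$. In particular $c\ne a$, and (1) gives $c\in Z\setminus\{a\}\subseteq Q$. ∎

*Proof of Theorem 3.2.* Every class has a loyal member $H$. By Lemma 3.3, its loyal members correspond to the DAGs equivalent to $H^+$. Write the essential graph of these DAGs as $J^+$, where $J$ has the bidirected edges of $H$. The orientations of $J$ are then exactly the loyal members, so $J$ determines the class. By Theorem 2.4(c), a tail that occurs in any member occurs in a loyal one. Hence the arrowheads of $J$ are the invariant ones. Lemmas 3.4, 3.5 and 2.7 show that $J$ is valid.

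Conversely, let $J$ be valid and let $H$ be an orientation of $J$. By Lemmas 3.5 and 2.7, $H$ is a loyal MAG. By Lemma 3.4, $J^+$ is the essential graph of $H^+$. So $J$ is the marking assigned to the class of $H$. ∎

## 4 Algorithm for Counting MECs of a Graph

**Lemma 4.1.** *There are seven fixed tests such that a marking passes if and only if it is valid.*

*Proof.* The tests look for the following objects, where lower-case letters denote distinct named vertices.

1. A non-empty set in which every vertex has a child.
2. An edge $a-b$ and a vertex in $\mathrm{pa}(a)\setminus\mathrm{pa}(b)$ or in $\mathrm{sp}(a)\setminus\mathrm{sp}(b)$.
3. A path $a-b-c$ with $c\notin\mathrm{ne}(a)$, and a set $K$ connected by undirected edges, with $b\notin K$ and $K\cap\mathrm{ne}(b)=\{a,c\}$.
4. An arrow $a\to b$ with $\mathrm{sp}(a)=\mathrm{sp}(b)$ such that, in $J^\circ$, no vertex protects it in one of the first three ways and $\mathrm{ne}(a)\cap\mathrm{pa}(b)$ is a clique.
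5. An edge $a\leftrightarrow b$ and a set $X\ni a$ in which every vertex other than $b$ has a child in $X$.
6. Non-adjacent $x,y$ and sets $\{x,y\}\subseteq K\subseteq X$, where $K$ is connected by bidirected edges and every vertex of $X\setminus\{x,y\}$ has a child in $X$.
7. An edge $a\leftrightarrow b$ with $\mathrm{ne}(b)$ a clique, and a set $Z$ satisfying (1).

Each item is a test in the sense of Definition 2.10. Items 1–3 detect exactly the failures of (V1). Item 4 does so for (V2), and item 7 for (V4). In the absence of a cycle of arrows, the set $X$ in item 5 lies in $\mathrm{an}(b)$, and the set $X$ in item 6 lies in $\mathrm{an}(\{x,y\})$. Each may be taken to be that whole set. So these two items then detect exactly the failures of (V3). ∎

From now on, shadows refer to these tests, and bags have size $O(k)$.

**Lemma 4.2.** *The shadow of a marking at $t$ can be computed in time $2^{O(k\log k)}$ from the shadows of its restrictions to the children of $t$, together with the types of any new edges.*

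*Proof.* A shadow contains $2^{O(k\log k)}$ traces, which we update individually.

At an introduce node, try each colour $c$ for the new vertex $v$. Add $(c,\text{none})$ to the views in $F_t$, and update the views in the bag using the new edges. The view of $v$ is determined by the bag and by the colours occurring in $F_t$. If $c$ is special, form one block from $v$ and the blocks that it meets by edges of type $\tau$.

At a forget node, move the view of $v$ to the set of forgotten views. Delete $v$ from its block, if it has one. If the block becomes empty, increase the component counter.

At a join node, combine every two traces that colour the bag in the same way. Unite the two views of each bag vertex. To each forgotten view on one side, add $(c,\text{none})$ for every colour $c$ forgotten on the other side. Add the counters, capping at $2$, and take the partition $p_1\vee p_2$. ∎

The algorithm maintains a partition of the markings at $t$ into *groups*. A group is stored as its size and the shadow of one of its members.

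**Algorithm 1: Count-MEC$(G)$**

1. Compute a nice tree decomposition of $G$.
2. Process its nodes from the leaves upwards.
   - At a leaf, create one group of size $1$.
   - At an introduce node, create a group for every group of the child and every marking of the new edges. Its size is that of the child's group.
   - At a forget node, keep the groups of the child.
   - At a join node, create a group for every two groups, one from each child, that agree on the bag. Its size is the product of their sizes.
   - In every case, update the stored shadows by Lemma 4.2. Then merge groups whose stored shadows have the same reduced shadow, adding their sizes and keeping one shadow.
3. Return the total size of the groups at the root whose shadows contain no trace of a witness.

**Lemma 4.3.** *Algorithm 1 returns $|\mathrm{MEC}(G)|$.*

*Proof.* By induction, the groups at $t$ partition the markings at $t$, and the stored sizes are correct. We claim that members of a group are interchangeable. Introducing or forgetting a vertex preserves this property, directly from its definition. At a join node, pass from $J_1\cup J_2$ to $J_1'\cup J_2$ and then to $J_1'\cup J_2'$, using the property at one child each time. Merging preserves it by Lemma 2.12.

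At the root, either all members of a group pass or none does. The stored shadow tells which, because a trace at the root records all views and whether $K$ has at most one component. Lemma 4.1 and Theorem 3.2 complete the proof. ∎

## 5 Time Complexity

### 5.1 Upper bound

*Proof of Theorem 1.1.* A tree decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ (Korhonen, 2021). It can be made nice with $O(kn)$ nodes. By Lemma 2.13, at most $2^{2^{O(k)}}$ groups remain at each node after merging. Forming all pairs of groups, updating their shadows and comparing the reduced shadows also takes $2^{2^{O(k)}}$ steps. Group sizes are at most $4^{|E(G)|}\le4^{kn}$.

To sample, choose a passing group at the root with probability proportional to its size. Then retrace the algorithm, choosing among merged groups in proportion to their sizes, and treating the two children of a join independently. The result is a uniformly random valid marking. Any orientation of it is a member of the corresponding class. ∎

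### 5.2 Encoding a formula in logarithmic treewidth

A *labelled graph* is an undirected graph whose edges are divided into *D-edges* and *B-edges*. A *solution* is a MAG with this skeleton in which each D-edge is an arrow, in either direction, and each B-edge is bidirected.

**Lemma 5.1.** *From a 3-CNF formula of size $s$ one can construct, in polynomial time, a labelled graph $H$ of maximum degree at most $16$ and treewidth $O(\log s)$. It has a tame solution if the formula is satisfiable, and no solution otherwise.*

*Proof.* **Step 1: the formula.** By repeating literals, assume that every clause has three positions. Replace each variable $z$ by copies $z^1,z^2,z^3$, and use $z^j$ in position $j$. Add the clauses $\neg z^1\vee z^2$, $\neg z^2\vee z^3$ and $\neg z^3\vee z^1$. Call $j$ the *sort* of $z^j$. The resulting clauses $C_1,\dots,C_g$ have two or three literals, of distinct sorts, and satisfiability is unchanged.

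Let $r=2\lceil\log_2s\rceil$. Give the variables of each sort distinct subsets of $\{1,\dots,r\}$ of size $r/2$. The *code* of a positive literal is the set of its variable, and the code of a negative literal is the complement. The codes of a positive and a negative literal of the same sort cover $\{1,\dots,r\}$ exactly when the literals are complementary.

**Step 2: the graph.** For now we may also prescribe the directions of arrows. For each sort, create vertices $p_{h,i},c_{h,i},d_{h,i}$ for $0\le h\le r+1$ and $1\le i\le g$. Add the edges
$$p_{h,1}\leftrightarrow p_{h,2}\leftrightarrow\dots\leftrightarrow p_{h,g},\qquad p_{0,1}\leftrightarrow p_{1,1}\leftrightarrow\dots\leftrightarrow p_{r+1,1},$$
$$p_{h,i}\to c_{h,i},\qquad c_{h,g}\to\dots\to c_{h,1}\to d_{h,1}\to\dots\to d_{h,g}.$$
Call $\{p_{h,1},\dots,p_{h,g}\}$ *row $h$*. The $p$-vertices that are ancestors of $d_{h,i}$ are exactly those of row $h$ in its sort.

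For each literal of $C_i$, create a *literal vertex* $x$. Join the literal vertices of $C_i$ pairwise by D-edges. Order them cyclically, and let $x'$ denote the successor of $x$. In the next three items, all vertices $p$ and $d$ belong to the sort of $x$.

- If the literal is positive, add $x\leftrightarrow p_{0,i}$ and call $r+1$ its *far row*. If it is negative, add $x\leftrightarrow p_{r+1,i}$ and call $0$ its far row.
- Assign $d_{h,i}$ to $x$ for every $h$ in its code.
- For the far row $h$ of $x$, assign $d_{h,i}$ to $x'$.

Finally, if $e_1,\dots,e_t$ are the vertices assigned to $x$, add a path $f_1\to\dots\to f_t\to x$ on new vertices, with arrows $e_j\to f_j$.

This graph has maximum degree at most $4$. Let column $i$ contain the vertices with second index $i$ and those created for $C_i$. Each column has $O(r)$ vertices, and every edge lies within a column or between consecutive columns. So the treewidth is $O(r)$.

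**Step 3: its solutions.** The only freedom is the direction of the D-edges, which must be acyclic within each clause. Call $x$ *active* if $x'\to x$. Each clause has an active vertex. Moreover, any chosen vertex can be made the only active one in its clause.

The rows of its own sort that are ancestors of $x$ are those in its code, together with its far row if it is active. They never include the row of its spouse. The $p$-vertices have no parents. Hence every acyclic choice gives an ancestral graph.

The bidirected edges form one tree for each sort. Only literal vertices have both a spouse and a parent. By Observation 2.2, the ends $x,y$ of an inducing path are therefore literal vertices of the same sort. Any two such vertices are non-adjacent. The spouse of each must be an ancestor of the other, so both are active and their signs are opposite. The tree path between them then meets every row. It is inducing exactly when their codes cover $\{1,\dots,r\}$.

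Thus the graph is a MAG exactly when no two complementary literals are both active. Such a choice exists if and only if the formula is satisfiable.

Every such MAG is tame. Indeed, an edge $u\leftrightarrow v$ leaning both ways gives a path $x\leftrightarrow u\leftrightarrow v\leftrightarrow y$ inside $\mathrm{an}(\{x,y\})$. Its ends are distinct literal vertices of one sort, so it would be inducing.

**Step 4: removing the prescribed directions.** For each prescribed arrow $u\to v$, create new vertices $u',v',w$, with
$$\text{D-edges } uv,\ wv,\ wv',\ u'v',\qquad\text{B-edges } uw,\ wu',\ vv',\ u'v,\ uv'.$$
In an ancestral triangle with one bidirected edge and two arrows, the arrows both enter or both leave their common vertex. Apply this to the triangles $uvw$, $vwv'$ and $wv'u'$. It shows that the four D-edges all enter, or all leave, $\{v,v'\}$. If they all leave, then $u'\leftrightarrow v\leftrightarrow v'\leftrightarrow u$ is inducing. So every solution has $u\to v$.

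If they all enter, the five vertices form a MAG, since the only non-adjacent vertices, $u$ and $u'$, have no parents. This MAG is tame. Indeed, $v$ and $v'$ have no children, $uw$ does not lean towards $u$, and $wu'$ does not lean towards $u'$. By Lemma 2.9, gluing these gadgets to a tame MAG from Step 3 gives a tame solution.

The gadgets multiply degrees by at most $4$, and they keep the treewidth $O(\log s)$. ∎

### 5.3 Lower bound for exact counting

We use polynomial interpolation twice, in the manner of Valiant (1979).

**Lemma 5.2.** *Let $H$ be a labelled graph with treewidth $k\ge2$ and maximum degree $\delta$. Whether it has a solution can be decided in polynomial time from values $|\mathrm{MAG}(G)|$, for graphs $G$ of treewidth at most $k$ and maximum degree at most $2\delta$.*

*Proof.* Let $H$ have $m$ edges, and let $\ell,\ell'\ge3$. Obtain $H_{\ell,\ell'}$ by adding a new path with $\ell$ edges between the ends of each B-edge, and a new path with $\ell'$ edges between the ends of each D-edge.

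Fix $M\in\mathrm{MAG}(H)$, and consider the cycle formed by an edge $e=uv$ and a new path with $\ell$ edges. An ancestral graph on this cycle has no inducing path, since an inner vertex of such a path would have no child. We count the admissible markings among the $3^\ell$ markings of the path by arrows and bidirected edges.

- Suppose that $u\to v$. The markings that fail to be ancestral have at most one bidirected edge, with all other edges pointing along the path from $v$ to $u$. There are $1+\ell$ of them.
- Suppose that $u\leftrightarrow v$. The two directed paths fail to be ancestral. Among the other markings, exactly one makes $e$ lean towards $u$, and a different one makes it lean towards $v$. If $e$ leans in $\lambda\in\{0,1,2\}$ directions in $M$, Lemma 2.9 excludes $\lambda$ of these.

Put $w_{M,e}(X,Y)=X-1-Y$ in the first case and $w_{M,e}(X,Y)=X-2-\lambda$ in the second. Gluing a path does not change the leanings of other edges, so the choices are independent. Hence $|\mathrm{MAG}(H_{\ell,\ell'})|=P(3^\ell,\ell,3^{\ell'},\ell')$, where
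$$P(X,Y,X',Y')=\sum_{M\in\mathrm{MAG}(H)}\ \prod_{\text{B-edges }e}w_{M,e}(X,Y)\prod_{\text{D-edges }e}w_{M,e}(X',Y').$$

The sequences $\ell\mapsto3^{i\ell}\ell^j$, for $0\le i,j\le m$, are a basis for the solutions of the linear recurrence with characteristic polynomial $\prod_{i=0}^m(z-3^i)^{m+1}$. So they are linearly independent on any $(m+1)^2$ consecutive integers. Letting $\ell$ and $\ell'$ run over such a range, we recover $P$ by solving a linear system.

Set $X=5$ and $Y=4$. This removes the terms in which some B-edge is an arrow. If there are $m_D$ D-edges, the coefficient of $(Y')^{m_D}$ is now
$$(-1)^{m_D}\sum_{\text{solutions }M}\ \prod_{\text{B-edges }e}(3-\lambda_{M,e}).$$
It is non-zero exactly when a solution exists. ∎

**Lemma 5.3.** *Let $H$ have treewidth $k\ge1$ and maximum degree $\delta\ge2$. Then $|\mathrm{MAG}(H)|$ can be computed in polynomial time from values $|\mathrm{MEC}(G)|$, for graphs $G$ of treewidth $k$ and maximum degree at most $\delta+1$.*

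*Proof.* For $\ell\ge1$, obtain $G_\ell$ by attaching a *fork* to each vertex $v$ of $H$. This is a path $v,v_1,\dots,v_\ell$ with two further leaves at $v_\ell$. Let $H'$ be the subgraph consisting of $H$ and the edges $vv_1$.

The *pattern* of a fork is the set of unshielded colliders centred at $v_1,\dots,v_\ell$. There are two possibilities at each $v_i$ with $i<\ell$. There are five at $v_\ell$: its set of arrowheads is one of four sets of size at least two, or there is no collider. So there are $5\cdot2^{\ell-1}$ patterns.

Every pattern can be realized with an arrowhead at $v$. Give each path edge an arrowhead at its end nearer to $v$, and put an arrowhead at the other end only if the pattern requires it. Direct the leaf edges into $v_\ell$ only if the pattern requires it.

Call the pattern *forcing* if its only collider is formed by the two leaves. That pattern implies $v_\ell\to\dots\to v_1\to v$. Every other pattern can also be realized with a tail at $v$. To do so, modify the realization above by directing the path from $v$ up to the first collider, or up to $v_\ell$ if there is no earlier one.

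All vertices of a discriminating path except the first lie in triangles, so these paths lie in $H'$. By Theorem 2.3, two MAGs on $G_\ell$ are therefore equivalent exactly when their restrictions to $H'$ are equivalent and their patterns agree. Marks at the leaves $v_1$ do not affect the class on $H'$. By Observation 2.2, forks may be attached with any marks.

For $S\subseteq V(H)$, let $c(S)$ count the classes on $H'$ that have a member with an arrowhead at $v$ on $vv_1$ for all $v\in S$. Grouping by the set $S$ of forks with the forcing pattern gives
$$|\mathrm{MEC}(G_\ell)|=\sum_{S\subseteq V(H)}c(S)\,(5\cdot2^{\ell-1}-1)^{|V(H)|-|S|}.$$
Interpolation at $\ell=1,\dots,|V(H)|+1$ yields the constant term $c(V(H))$. When every edge $vv_1$ has an arrowhead at $v$, the unshielded colliders determine all marks of $H$, and those marks determine the class. Thus $c(V(H))=|\mathrm{MAG}(H)|$. ∎

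*Proof of Theorem 1.2(a).* Lemmas 5.1–5.3 decide 3-SAT in polynomial time from values $|\mathrm{MEC}(G)|$. The graphs $G$ have size $s^{O(1)}$, treewidth $O(\log s)$ and maximum degree at most $2\cdot16+1=33$. This proves NP-hardness. An algorithm with running time $2^{2^{o(k)}}n^{O(1)}$ would decide 3-SAT in time $2^{s^{o(1)}}$. ∎

*Proof of Corollary 1.3.* The first claim follows from Theorem 1.1. For the second, pad the graphs above with isolated vertices to order $n=2^{\lceil\sqrt s\rceil}$. Their treewidth is then $O(\log\log n)$. A polynomial-time algorithm would decide 3-SAT in time $2^{O(\sqrt s)}$. ∎

### 5.4 Lower bound for approximate counting

**Lemma 5.4.** *Let $H$ be a labelled graph with treewidth $k\ge2$ and no isolated vertices. In polynomial time one can construct a graph $G$ of treewidth $k$ and a positive integer $W$ such that:*

- *if $H$ has a tame solution, then $|\mathrm{MEC}(G)|\ge W/2$;*
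- *if $H$ has no solution, then $|\mathrm{MEC}(G)|\le W/10$.*

*Proof.* Let $H$ have $m_D$ D-edges and $m_B$ B-edges. Put $m=m_D+m_B$ and $L=100m$.

For each D-edge $uv$, add $L$ *pages*, that is, new vertices adjacent to $u$ and $v$. For each B-edge $uv$, add $L$ new paths with three edges between $u$ and $v$. Call the vertices of $H$ and of these paths *core* vertices. Their number is $N\le2m(L+1)$. Attach $L$ leaves to every core vertex. This defines $G$, and we put
$$W=2^{LN}\,4^{Lm_D}\,24^{Lm_B}.$$

**Suppose that $H$ has a tame solution.** Extend it as follows.

- Give each page $z$ on an arrow $u\to v$ one of the four forms
$$u\to z\leftarrow v,\qquad u\to z\to v,\qquad u\leftarrow z\to v,\qquad u\leftrightarrow z\leftrightarrow v.\tag{2}$$
- For each B-edge, fix an end towards which it does not lean. By the count in Lemma 5.2, each of its paths has $25$ ancestral markings. Use any of the $24$ that create no leaning towards that end.
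- Direct each leaf edge either way, with at least two leaves pointing into every core vertex.

Lemma 2.9 and Observation 2.2 show that all these graphs are MAGs.

They are pairwise inequivalent. Unshielded colliders involving leaves determine every mark at a core vertex. These marks determine all choices except that between the last two forms in (2). In both of those forms, a leaf $x$ with $x\to u$ gives a discriminating path $(x,u,z,v)$, and $z$ is a collider in only one of them. Hence
$$|\mathrm{MEC}(G)|\ge W\bigl(1-(L+1)2^{-L}\bigr)^N\ge W/2.$$

**Suppose that $H$ has no solution.** Each class has a loyal member, so it suffices to bound the number of loyal MAGs on $G$. Apply Lemma 2.7 with $Z=\{z\}$. A loyal MAG has no edge $z\leftrightarrow b$ such that
$$\mathrm{pa}(z)\subseteq\mathrm{pa}(b)\quad\text{and}\quad\mathrm{sp}(z)\subseteq\mathrm{sp}(b)\cup\{b\}.\tag{3}$$
In particular, all leaf edges are arrows, which gives at most $2^{LN}$ choices for them. Fix the restriction to $H$, in at most $3^m$ ways, and consider an edge $uv$ of $H$.

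- *A D-edge that is an arrow.* A page has six ancestral forms. The two with exactly one bidirected edge are excluded by (3). This leaves at most $4^L$ choices.
- *A D-edge that is bidirected.* A page has seven ancestral forms. After (3), there remain $u\to z\leftarrow v$, $u\leftarrow z\to v$, $u\to z\leftrightarrow v$ and $u\leftrightarrow z\leftarrow v$. By Lemma 2.9, the last two cannot both occur among the pages. This leaves at most $2\cdot3^L$ choices.
- *A B-edge that is bidirected.* A path has $25$ ancestral markings, two of which create opposite leanings. This leaves at most $2\cdot24^L$ choices.
- *A B-edge that is an arrow.* A path has $27-4=23$ ancestral markings, giving at most $23^L$ choices.

The restriction to $H$ is a MAG but not a solution, so the second or fourth case occurs for some edge. Since $3/4<23/24$,
$$|\mathrm{MEC}(G)|\le3^m\,2^m\,(23/24)^{100m}\,W\le W/10.\qquad∎$$

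*Proof of Theorem 1.2(b).* We may assume $\varepsilon<1$. Apply Lemmas 5.1 and 5.4 to a formula of size $s$, and let the resulting graph have $n_0$ vertices. Take $t=n_0^{\lceil1/\varepsilon\rceil}$ disjoint copies. By Theorem 2.3, the number of classes is multiplicative over components. So it is at least $(W/2)^t$ if the formula is satisfiable, and at most $(W/10)^t$ otherwise.

The new graph has $n=tn_0=s^{O(1)}$ vertices and treewidth $O(\log s)$, and $n^{1-\varepsilon}\le t$. An approximation within a factor $2^t$ separates the two cases, since $5^t>4^t$. Both claims follow as in part (a). ∎

## 6 Conclusion and Open Problems

With hidden confounders and no selection variables, the MECs with a skeleton of treewidth $k$ can be counted with $2^{2^{O(k)}}n$ arithmetic operations. Under hypothesis (H), and hence under ETH, the exponent $2^{O(k)}$ cannot be replaced by $2^{o(k)}$, even for bounded degree.

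Three questions remain. Our lower bound for approximation uses vertices of large degree, so approximate counting may be easier when the degree is bounded. The construction is not planar, and we do not know whether planar skeletons admit a $2^{\mathrm{poly}(k)}n^{O(1)}$ algorithm. Finally, it would be useful to extend Theorem 3.2 and the two bounds to models with selection variables.
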